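# Sharp Minimax Spectral Density Estimation for a Randomly Censored Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

A zero-mean stationary Gaussian time series is right censored by an independent i.i.d. sequence whose distribution is arbitrary and unknown. We find the exact asymptotic local minimax mean integrated squared error (MISE) for estimating its spectral density $g$. The result holds near a strictly positive pivot, over analytic classes and over Sobolev classes of order $\alpha>1/2$. Censoring enters through the coefficient $d=2\pi\int g^4/(g^Y)^2$, where $g^Y$ is the spectral density of the conditional mean of the hidden series given the censored one. A single data-driven estimator attains all these bounds, and its upper bounds remain valid when the pivot vanishes on a null set. No condition on the tail of the censoring distribution is needed. Under the assumptions of Wu and Efromovich (2020), $d$ is strictly smaller than their constant whenever censoring occurs, and it can be smaller by an arbitrarily large factor.

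**Key Words:** Spectral Density; Time Series; Right Censoring; Sharp Minimax; Adaptation; Pinsker Constant

## 1. Introduction

A zero-mean stationary time series $X_t$ with summable auto-covariances $\gamma_j:=\mathbb E[X_tX_{t+j}]$ has the spectral density

$$g(\lambda):=(2\pi)^{-1}\gamma_0+\pi^{-1}\sum_{j\ge1}\gamma_j\cos(j\lambda),\qquad \lambda\in[-\pi,\pi].$$

The quality of an estimator is measured by $MISE(\hat g,g):=\mathbb E\int_{-\pi}^{\pi}(\hat g-g)^2d\lambda$.

For a directly observed series, the best possible MISE is known together with its constant. Efromovich and Pinsker (1981) carried the theory of Pinsker (1980) over to spectral densities. Efromovich (1998) studied efficient data-driven estimation, and Golubev et al. (2010) proved asymptotic equivalence to a white noise model. Efromovich (2014) treated missing observations.

Less is known when the series is distorted nonlinearly. Park et al. (2009) estimated auto-covariances of a censored series by Gaussian imputation. Issartel and Roueff (2026) and Cheng and Chen (2026) obtained minimax rates, up to constant factors, for privatized and for one-bit Gaussian data respectively.

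The closest work is Wu and Efromovich (2020). They consider a Gaussian series right censored by i.i.d. variables with survival function $G$, and they weight each uncensored observation by $1/G$. Assuming that

$$\mathbb E\big|X_0^8/G(X_0)^7\big|^{2+\delta}<\infty\quad\text{for some }\delta>0,\tag{1}$$

they state the bound

$$MISE\le\frac{d^*\ln n}{2\pi rn}(1+o(1)),\qquad d^*:=\Big(\mathbb E\frac{X_0^2}{G(X_0)}\Big)^2+2\sum_{j\ge1}\gamma_j^2.\tag{2}$$

The parameter $r$ is not defined there, and we read it as the exponent in $\gamma_j=O(e^{-rj})$. Our comparisons refer to this proceedings paper; we have not been able to consult a later journal version.

This article improves (2) in four ways.

1. The constant $d^*$ is replaced by a coefficient $d$ that is strictly smaller whenever censoring occurs and (1) holds.
2. Near a strictly positive spectral density, no estimator improves on $d$ in the local minimax sense, even if it knows $G$.
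3. Condition (1) is removed. Even a fixed detection limit is allowed.
4. The same estimator is sharp, in the same local sense, over Sobolev classes of every order $\alpha>1/2$.

Several ingredients are borrowed. That inverse weighting wastes information is known for independent data (Robins and Rotnitzky, 1992). Our pilot estimator inverts the correlation of threshold indicators, a classical device that Cheng and Chen (2026) also use. Our last step is the penalized blockwise Stein rule of Cavalier and Tsybakov (2001), which descends from the blockwise method of Efromovich and Pinsker. The new parts are the coefficient $d$, the estimator of auto-covariances that attains it, and the matching bound on the Fisher information.

Section 2 defines the coefficient and the estimator. Section 3 states the bounds, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Methodology

Let $C_t$ be i.i.d. copies of a variable $C$ with values in $(-\infty,\infty]$, independent of $\{X_t\}$, and let $G(x):=\mathbb P(C\ge x)$. Put

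$$V_t:=\min(X_t,C_t),\qquad \Delta_t:=I(X_t\le C_t),\qquad Z_t:=(V_t,\Delta_t).$$

We observe $Z_1,\dots,Z_n$.

### 2.1 The coefficient of difficulty

Consider the imputed series $Y_t:=\mathbb E[X_t\mid Z_s,\ s\in\mathbb Z]$. It is stationary and orthogonal to the series $X_t-Y_t$, so it has a spectral density $g^Y\le g$. Define

$$d(g):=2\pi\int_{-\pi}^{\pi}\frac{g(\lambda)^4}{g^Y(\lambda)^2}\,d\lambda.\tag{3}$$

Without censoring this is the classical coefficient $\sum_{j\in\mathbb Z}\gamma_j^2$.

There is a second description of $d$. Let $U_0$ be a square integrable function of $\{Z_s\}$, with time shifts $U_t$. Call $U$ a *surrogate* if

$$\mathbb EU_0=0,\qquad \mathbb E[U_0X_s]=\gamma_s\quad\text{for all }s,$$

and put $D(U):=\sum_{j\in\mathbb Z}\mathrm{Cov}(U_0,U_j)^2$. Under (1), the weighted series $V_t\Delta_t/G(V_t)$ is a surrogate with $D=d^*$. Lemma 3 shows that $d$ is the infimum of $D$ over all surrogates.

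We therefore search for a good surrogate. Its auto-covariances generally differ from $\gamma_j$, and a pilot estimator is used to remove the difference.

### 2.2 The estimator

For large $n$ put

$$L:=\lceil\ln\ln\ln n\rceil,\qquad j_0:=\lceil(\ln n)^{1/2}\rceil,\qquad j_i:=j_{i-1}+\lceil j_{i-1}/L\rceil.$$

Let $J$ be the first $j_i$ that is at least $n^{1/2}$, and let $n':=n-J-2L$. The lags in $(j_0,J]$ are divided into blocks $B_i:=(j_{i-1},j_i]$.

For an integer $l\ge1$ consider the following features of one observation:

$$1,\qquad I(V\ge x),\qquad \Delta I(V<x),\qquad x\in2^{-l}\mathbb Z\cap[-l,l].$$

They form a basis of the functions that are constant on the cells of a finite partition. Given $X=y$, their means are

$$1,\qquad I(y\ge x)G(x),\qquad I(y<x)G(y).\tag{4}$$

Let $\Psi_l$ be the space of functions of $(Z_{-l},\dots,Z_l)$ that depend only on the cells of these observations. The spaces $\Psi_l$ are nested.

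For $\psi\in\Psi_L$, expand $\psi$ in products of features and replace each feature by its mean (4). Call the result $u_{\psi,G}$. With $\mathbf X_t:=(X_{t-L},\dots,X_{t+L})$ and $W_t:=\psi(Z_{t-L},\dots,Z_{t+L})$, we have

$$u_{\psi,G}(\mathbf X_t)=\mathbb E[W_t\mid\{X_s\}].$$

The same recipe defines $u_{\psi,\tilde G}$ for any measurable $\tilde G:(-\infty,L]\to[0,1]$.

Let $\bar\Phi$ be the standard normal survival function. Let $\bar\Phi_2(x;\rho)$ be the probability that two standard normal variables with correlation $\rho$ both exceed $x$. The estimator has three steps.

**Step 1: pilot estimators.** Let $\tilde\sigma$ minimize over $\sigma\in[1/L,L]$ the absolute value of

$$m_n(\sigma):=n^{-1}\sum_{t=1}^n\Big[-\ln\bar\Phi\big(\min(V_t,0)/\sigma\big)-\Delta_tI(V_t<0)\Big].$$

For $x\le L$ set

$$\tilde G(x):=\min\Big\{1,\ \frac{n^{-1}\sum_{t=1}^nI(V_t\ge x)}{\bar\Phi(x/\tilde\sigma)}\Big\}.$$

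For $1\le j\le J+2L$, let $\tilde\rho_j$ minimize over $|\rho|\le1-1/L$ the absolute value of

$$\frac1{n'}\sum_{t=1}^{n'}I(V_t\ge-L,\ V_{t+j}\ge-L)-\tilde G(-L)^2\,\bar\Phi_2(-L/\tilde\sigma;\rho).$$

Put $\tilde\gamma_0:=\tilde\sigma^2$ and $\tilde\gamma_{\pm j}:=\tilde\sigma^2\tilde\rho_j$. Write $\tilde{\mathbb E}$ for integration over centered Gaussian vectors with covariances $\tilde\gamma_j$, the data being held fixed.

**Step 2: surrogate and correction.** For $\psi\in\Psi_L$ define

$$\hat c_j(\psi):=\frac1{n'}\sum_{t=L+1}^{L+n'}W_tW_{t+j},\qquad \hat D(\psi):=\hat c_0(\psi)^2+2\sum_{j=1}^J\hat c_j(\psi)^2.$$

Call $\psi$ *feasible* if $|\psi|\le L$ and

$$\tilde{\mathbb E}\,u_{\psi,\tilde G}(\mathbf X_0)=0,\qquad \tilde{\mathbb E}\big[u_{\psi,\tilde G}(\mathbf X_0)X_s\big]=\tilde\gamma_s\quad(|s|\le L).\tag{5}$$

Let $\hat\psi$ minimize $\hat D$ over feasible functions. For $j_0<j\le J$ put

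$$\hat\gamma_j:=\tilde\gamma_j+\hat c_j(\hat\psi)-\tilde{\mathbb E}\big[u_{\hat\psi,\tilde G}(\mathbf X_0)\,u_{\hat\psi,\tilde G}(\mathbf X_j)\big].\tag{6}$$

**Step 3: shrinkage.** For $0\le j\le j_0$ put $\check\gamma_j:=\tilde\gamma_j$. For $j$ in a block $B$ put

$$\check\gamma_j:=\Big(1-\frac{\tau_B}{\sum_{i\in B}\hat\gamma_i^2}\Big)_+\hat\gamma_j,\qquad \tau_B:=\Big(1+\frac1L\Big)\frac{|B|\hat D(\hat\psi)}{n'}.$$

The estimator is

$$\hat g(\lambda):=(2\pi)^{-1}\check\gamma_0+\pi^{-1}\sum_{j=1}^J\check\gamma_j\cos(j\lambda).\tag{7}$$

Minimizers are chosen measurably. If a covariance matrix used in Step 2 is not positive definite, or if no $\psi$ is feasible, set $\hat g:=0$. Taking the positive part of $\hat g$ can only reduce its MISE.

## 3. Asymptotic Upper and Lower Bounds

Dependence is controlled through the auto-covariances, and no mixing condition is imposed. For $0<a\le1\le q$, let $\mathcal F(a,q)$ be the set of spectral densities with

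$$\gamma_0\ge1/q,\qquad \sum_{j\in\mathbb Z}(1+|j|)^a|\gamma_j|\le q.$$

**Assumption 1.** *The series $\{X_t\}$ is zero-mean, stationary and Gaussian. It is censored as in Section 2, with $G$ fixed and arbitrary.*

**Assumption 2.** *The pivot $g_0$, with auto-covariances $\gamma_j^0$, belongs to some $\mathcal F(a,q)$ and is positive almost everywhere.*

The first result is an oracle inequality.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that the true spectral density $g=g_n$ lies in $\mathcal F(a,q)$ and converges uniformly to $g_0$. Then the estimator (7) satisfies*

$$MISE(\hat g,g)\le\frac{1+o(1)}{\pi}\inf_w\sum_{j\ge1}\Big[(1-w_j)^2\gamma_j^2+w_j^2\frac{d(g_0)}n\Big]+\frac{(\ln n)^{2/3}}n$$

*for large $n$. The infimum is over nonincreasing sequences $w_j\in[0,1]$ that vanish for $j>n^{1/2}$.*

Write $d:=d(g_0)$ and fix $Q>0$. We consider two kinds of classes $\mathcal C_\delta$. Each consists of the spectral densities with $\sup|g-g_0|\le\delta$ that satisfy a smoothness restriction.

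*Analytic class.* Here $r>0$ and $\gamma^0_j=O(e^{-rj})$. The restriction is $|\gamma_j-\gamma_j^0|\le Qe^{-rj}$ for $j\ge0$, and we set

$$R_n:=\frac{d\,\ln n}{2\pi rn}.$$

*Sobolev class.* Here $\alpha>1/2$ and $\sum_{j\ge1}j^{2\alpha}(\gamma_j^0)^2<\infty$. The restriction is $\pi^{-1}\sum_{j\ge1}j^{2\alpha}(\gamma_j-\gamma_j^0)^2\le Q$, and we set

$$R_n:=[Q(2\alpha+1)]^{\frac1{2\alpha+1}}\Big[\frac{\alpha d}{\pi(\alpha+1)n}\Big]^{\frac{2\alpha}{2\alpha+1}}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and consider either class.*

*(a) The estimator (7) satisfies*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{g\in\mathcal C_\delta}\frac{MISE(\hat g,g)}{R_n}\le1.$$

*(b) If $\min g_0>0$, then for every $\delta>0$*

$$\liminf_{n\to\infty}\ \inf_{\bar g}\ \sup_{g\in\mathcal C_\delta}\frac{MISE(\bar g,g)}{R_n}\ge1.$$

*The infimum is over all estimators, including those that know $G$, $g_0$ and the class.*

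A nonzero analytic spectral density has finitely many zeros. Part (a) therefore gives (2), with $d(g)$ in place of $d^*$ and without (1), for every nonzero $g$ with $\gamma_j=O(e^{-rj})$. We do not claim part (b) for pivots with zeros.

The last result compares the two constants.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $g=g_0$. Then $\sum_{j\in\mathbb Z}\gamma_j^2\le d<\infty$. If $G$ is positive everywhere, $G\not\equiv1$ and $d^*<\infty$, then*

$$d\le\Big(\mathbb E\frac{X_0^2}{G(X_0)}-\frac{\big(\mathbb E[X_0/G(X_0)]\big)^2}{\mathbb E[1/G(X_0)]-1}\Big)^2+2\sum_{j\ge1}\gamma_j^2<d^*.$$

Condition (1) implies both that $G$ is positive and that $d^*<\infty$.

## 4. Examples

The tuning sequences in Section 2.2 were chosen for the asymptotic proof, and we make no claim about small samples. The examples compare the constants.

**Normal censoring.** Let $C\sim N(\mu,1)$, the family used in the simulations of Wu and Efromovich (2020). Since $\ln G(x)\sim-x^2/2$ as $x\to\infty$, condition (1) forces $\gamma_0<1/14$, and $d^*=\infty$ when $\gamma_0>1$. Theorems 1 and 2 apply for every $\gamma_0>0$.

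**Heavily censored white noise.** Let $X_t$ and $C_t$ be independent standard normal variables, with density $\varphi$. Then $Y_t$ equals $V_t$ if $\Delta_t=1$ and $\varphi(V_t)/\bar\Phi(V_t)$ otherwise. Hence

$$d=(\mathbb EY_0^2)^{-2}=\Big(\frac12+\int\frac{\varphi^3}{\bar\Phi}\Big)^{-2}.$$

By the Cauchy–Schwarz inequality, the integral is at least $(\int\varphi^2)^2/\int\varphi\bar\Phi=1/(2\pi)$. Thus $d<2.31$, whereas $d^*=\infty$.

**A nearly fixed detection limit.** Let $C=0$ with probability $1-p$, and let $C$ be standard exponential otherwise. For $p>0$ condition (1) holds, and $d^*$ grows like $p^{-2}$ as $p\to0$. A centered multiple of $I(V_t\ge0)=I(X_t\ge0)$ is a surrogate that does not depend on $p$. By Lemma 3, $d$ stays bounded, so $d^*/d\to\infty$. Theorems 1 and 2 also cover $p=0$.

## 5. Proofs

Write $\langle\phi\rangle:=(2\pi)^{-1}\int_{-\pi}^\pi\phi$. In this section spectral and cross-spectral densities are multiplied by $2\pi$. Thus $f:=2\pi g$, $k:=2\pi g^Y$ and $d=\langle f^4/k^2\rangle$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable, and $\|\cdot\|_F$ the Frobenius norm.

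The symbol $\kappa_l$ denotes a positive quantity bounded by $\exp(cl^c)$, which may change from line to line. Here $c$ depends only on $a$, $q$ and the fixed order of a moment or derivative. We write $\kappa:=\kappa_L$, so that $\kappa\le(\ln n)^{o(1)}$.

Two facts about Gaussian vectors are used repeatedly.

**(G1)** If $\Sigma\ge\kappa_l^{-1}I$ and $F$ has polynomial growth, then each derivative of fixed order of $\mathbb E_{N(0,\Sigma)}F$ in the entries of $\Sigma$ is at most $\kappa_l(\mathbb E_{N(0,\Sigma)}F^2)^{1/2}$ in absolute value. Indeed, differentiation multiplies the density by a polynomial in the entries of $\Sigma^{-1}$ and $\Sigma^{-1}x$, and the Cauchy–Schwarz inequality applies.

**(G2)** If $W$ is a square integrable function of $Z_s$, $|s|\le l$, then its linear projection on the series $X$ involves only $X_s$, $|s|\le l$. Indeed, the residual of any $X_t$ after regression on these variables is independent of $W$.

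### 5.1 Dependence bounds

The interpolation in the next proof is a standard device of cluster expansions; compare Brydges and Kennedy (1987). Put $\bar\gamma_t:=\max_{|s-t|\le2l}|\gamma_s|$.

**Lemma 1.** *Let $g\in\mathcal F(a,q)$, let $l\ge1$, and fix an integer $p\ge2$.*

*(i) Any collection of at most $p(2l+1)$ distinct variables $X_t$ has covariance matrix at least $\kappa_l^{-1}I$.*

*(ii) If $W_t^{(i)}=\psi_i(Z_{t-l},\dots,Z_{t+l})$ with measurable $|\psi_i|\le1$, then*

$$\sum_{t_2,\dots,t_p}\big(1+\max_i|t_i|\big)^a\,\big|\mathrm{cum}(W^{(1)}_0,W^{(2)}_{t_2},\dots,W^{(p)}_{t_p})\big|\le\kappa_l.$$

*Proof.* (i) We use the Turán-type inequality of Nazarov (1993). If $P$ is a trigonometric polynomial with $N$ terms and coefficient vector $v$, and $E$ has normalized measure $|E|>0$, then

$$\sum_i|v_i|\le(A/|E|)^{N-1}\sup_E|P|,$$

where $A$ is an absolute constant.

Since $f\le q$ and $\langle f\rangle\ge1/q$, the set $\{f\ge1/(2q)\}$ has measure at least $\mu:=1/(2q^2)$. By Nazarov's inequality, $|P|\ge\frac12(\mu/2A)^{N-1}|v|$ outside a set of measure at most $\mu/2$. Hence $\langle|P|^2f\rangle\ge e^{-cN}|v|^2$, which proves (i).

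(ii) Put $t_1=0$. Since $|\gamma_s|\le q(1+|s|)^{-a}$, there is $R$ with $2l<R\le\kappa_l$ and the following property. For $|t|>R$, the number $p(2l+1)\bar\gamma_t$ is less than one and less than half the eigenvalue bound in (i).

Join $i$ and $i'$ when $|t_i-t_{i'}|\le R$, and call the connected components clusters. For each pair $e$ of clusters, multiply the covariances between their Gaussian coordinates by $s_e\in[0,1]$. The covariance matrix stays above $\kappa_l^{-1}I$, and the cumulant becomes a smooth function $K(s)$. Applying the fundamental theorem of calculus in each variable gives

$$K(1,\dots,1)=\sum_H\int_{[0,1]^H}\partial_HK(s_H,0)\,ds_H,$$

where $H$ ranges over graphs on the clusters.

If $H$ is disconnected, then $K(s_H,0)\equiv0$ by independence. If $H$ is connected, (G1) bounds its term by $\kappa_l$ times the product, over $e\in H$, of the largest $\bar\gamma_{t_i-t_{i'}}$ across $e$. Keeping only a spanning tree, we obtain

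$$|K(1,\dots,1)|\le\kappa_l\sum_{\mathcal T}\prod_{\{i,i'\}\in\mathcal T}\omega(t_i-t_{i'}),\qquad \omega(t):=I(|t|\le R)+\bar\gamma_t,$$

where $\mathcal T$ ranges over trees on $\{1,\dots,p\}$. Finally, $\sum_t(1+|t|)^a\omega(t)\le\kappa_l$ and $1+\max|t_i|\le\prod_{\mathcal T}(1+|t_i-t_{i'}|)$. ∎

For $\psi\in\Psi_L$ put $W_t^\circ:=W_t-\mathbb EW_t$ and

$$c_j(\psi):=\mathrm{Cov}(W_0,W_j),\qquad D(\psi):=\sum_{j\in\mathbb Z}c_j(\psi)^2,\qquad \eta_j(\psi):=\frac1{\sqrt{n'}}\sum_{t=L+1}^{L+n'}(W_t^\circ W_{t+j}^\circ-c_j).$$

Below, $\sup_\psi$ is taken over $\psi\in\Psi_L$ with $|\psi|\le L$.

**Lemma 2.** *Let $g\in\mathcal F(a,q)$. For fixed $p$, every $j\ge0$, every block $B$ of size $b$ and every unit vector $v\in\mathbb R^B$,*

$$\Big\|\sup_\psi|\eta_j|\Big\|_p\le\kappa,\qquad \Big\|\sup_\psi\Big|\sum_{j\in B}v_j\eta_j\Big|\Big\|_4\le\kappa,\qquad \Big\|\sup_\psi\Big|\sum_{j\in B}(\eta_j^2-\mathbb E\eta_j^2)\Big|\Big\|_4\le\kappa\sqrt b.$$

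*Also, $\sup_\psi|\mathbb E\eta_j^2-D(\psi)|\le\kappa j^{-a}$ for $1\le j\le J$.*

*Proof.* Each $\psi$ is a combination of at most $\kappa$ indicators of cell patterns, with coefficients bounded by $L$. By multilinearity it suffices to prove the moment bounds for fixed bounded functions, allowing a different function in each factor. We suppress these differences in the notation.

Arrange the factors of $p$ products in a table with $p$ rows. The joint cumulant of the products is the sum, over indecomposable partitions of the table, of the products of the cumulants of the parts (Brillinger, 2001, Theorem 2.3.2). Order the parts so that each meets a row met earlier, and sum over times in the reverse order using Lemma 1. This gives, uniformly in the lags,

$$|\mathrm{cum}(\eta_{i_1},\dots,\eta_{i_p})|\le\kappa n^{1-p/2},\qquad p\ge2.\tag{8}$$

The first bound follows. Next,

$$\mathrm{Cov}(\eta_j,\eta_i)=\sum_{|t|<n'}\Big(1-\frac{|t|}{n'}\Big)\big[c_tc_{t+i-j}+c_{t+i}c_{t-j}+\mathrm{cum}(W_0,W_j,W_t,W_{t+i})\big].$$

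With $i=j$, Lemma 1 gives the last assertion. It also gives

$$\sum_i|\mathrm{Cov}(\eta_j,\eta_i)|\le\kappa.\tag{9}$$

So $\sum v_j\eta_j$ has variance at most $\kappa$. Its fourth cumulant is at most $\kappa b^2/n\le\kappa$ by (8). This proves the second bound.

For the third, apply the product formula to the $p$th cumulant of $\sum_B\eta_j^2$, with $p\in\{2,4\}$. Singleton parts contribute zero. Parts of size two link the rows into $h$ chains, and by (9) summation over the lags of a chain costs at most $\kappa b$.

If all parts have size two, there is one closed chain. Otherwise the chains are open, and their $2h$ ends lie in $\nu\le2h/3$ larger parts. By (8), these parts contribute $\kappa n^{\nu-h}$. The worst cases are $(h,\nu)=(2,1),(3,2),(4,2)$, and in each of them $b^hn^{\nu-h}=O(b)$ because $b=O(n^{1/2})$. Both cumulants are therefore at most $\kappa b$, and the fourth central moment is at most $\kappa b^2$. ∎

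### 5.2 Surrogates and proof of Theorem 3

**Lemma 3.** *Let $g\in\mathcal F(a,q)$ be positive almost everywhere. Then $d(g)$ is finite and equals the infimum of $D(U)$ over all surrogates. The infimum is unchanged if $U_0$ is required to lie in $\bigcup_l\Psi_l$.*

*Proof.* Fix an integer $x_0$ with $G(x_0)>0$. Then

$$\mathbb E[X_0I(V_0\ge x_0)]=G(x_0)\,\mathbb E[X_0I(X_0\ge x_0)]>0.$$

By (G2), a centered multiple $U^0_t$ of $I(V_t\ge x_0)$ is a surrogate. By Lemma 1 it has a bounded spectral density $f_*$.

Any surrogate with $D(U)<\infty$ has a spectral density $f_U$, and $D(U)=\langle f_U^2\rangle$. Since $\mathbb E[U_0Y_s]=\mathbb E[U_0X_s]=\gamma_s$, the cross-spectral density of $U$ and $Y$ is $f$. Therefore $f^2\le f_Uk$ almost everywhere, and $d\le D(U)$. In particular, $k>0$ and $f^2/k\le f_*$ almost everywhere, so $d<\infty$.

For the reverse inequality, let $W^l_0\in\Psi_l$ be the conditional mean of $X_0$ given the cells of $Z_{-l},\dots,Z_l$. By martingale convergence, $W_0^l\to Y_0$ in $L^2$. Let $f_l$ be the spectral density of $W^l$. By (G2), the projection of $W^l$ on $X$ is a finite filter of $X$; let $A_l$ be its transfer function.

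The $L^2$ convergence implies $L^1$ convergence of the spectral densities and of the cross-spectral densities with $X$. That is, $f_l\to k$ and $A_lf\to k$. Pass to a subsequence along which both converge almost everywhere.

For a finite real filter $P$, the series $U=PW^l+(1-PA_l)U^0$ is a surrogate with $U_0\in\bigcup_{l'}\Psi_{l'}$. It satisfies

$$f_U^{1/2}\le|P|f_l^{1/2}+|1-PA_l|f_*^{1/2}.$$

Let $E_l:=\{|A_l|\ge1/l,\ f_l\le|A_l|^2f_*\}$, and let $P$ run through the Fejér means of $I_{E_l}/A_l$. By bounded convergence, the restricted infimum is at most

$$\big\langle I_{E_l}\,f_l^2/|A_l|^4+I_{E_l^c}\,f_*^2\big\rangle.$$

The integrand is at most $f_*^2$ and tends almost everywhere to $\min(f^2/k,f_*)^2=f^4/k^2$. Dominated convergence finishes the proof. ∎

*Proof of Theorem 3.* The first assertion follows from $k\le f$ and Lemma 3.

For the second, note that $d^*<\infty$ implies $\mathbb E[1/G(X_0)]<\infty$. For real $\beta$ put

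$$U_t:=\beta+(V_t-\beta)\Delta_t/G(V_t).$$

Given the series $X$, these variables are independent with means $X_t$. So $U$ is a surrogate whose auto-covariances at nonzero lags are $\gamma_j$, and

$$\mathbb EU_0^2=\mathbb E\frac{X_0^2}{G(X_0)}-2\beta\,\mathbb E\frac{X_0}{G(X_0)}+\beta^2\Big(\mathbb E\frac1{G(X_0)}-1\Big).$$

Minimize over $\beta$ and apply Lemma 3. The final inequality is strict because $1/G$ is nondecreasing and nonconstant, which gives $\mathbb E[X_0/G(X_0)]>0$. ∎

### 5.3 Proof of Theorem 1

Throughout, $n$ is large and $\bar\gamma_j$ is defined with $l=L$. Population quantities such as $D(\hat\psi)$ are computed for fixed $\psi$ and then evaluated at $\hat\psi$.

**The pilot estimators.** By Lemma 1, sample means of bounded functions of $Z_t$ have errors $O(n^{-1/2})$ in every $L^p$.

Let $\sigma^2=\gamma_0$. We have $\mathbb P(V_0\ge x)=G(x)\bar\Phi(x/\sigma)$. Integrating the normal hazard rate against this function over $(-\infty,0)$ shows that $\mathbb E\,m_n(\sigma)=0$.

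The summands of $m_n$ are bounded and nondecreasing in the argument. Those with $V_t\in[-L,-1]$ have derivative at least $1/\kappa$ on $[1/L,L]$. The probability $p_L$ of this event is bounded away from zero; let $\hat p_L$ be its empirical frequency. Considering separately the cases $\hat p_L\ge p_L/2$ and $\hat p_L<p_L/2$ gives

$$|\tilde\sigma-\sigma|\le\kappa\big(|m_n(\sigma)|+|\hat p_L-p_L|\big).$$

Thus $\|\tilde\sigma-\sigma\|_p\le\kappa n^{-1/2}$. Since $\bar\Phi(L^2)\ge1/\kappa$, the same bound holds for $\tilde G(x)-G(x)$, uniformly in $x\le L$.

The sample mean that defines $\tilde\rho_j$ has expectation $G(-L)^2\bar\Phi_2(-L/\sigma;\gamma_j/\gamma_0)$. Its $L^p$ error is at most $\kappa n^{-1/2}$ by Lemmas 1 and 2. For large $n$ we have $G(-L)\ge1/2$, and $|\gamma_j/\gamma_0|\le1-1/L$ by Lemma 1(i) with $l=1$. The derivative $\partial_\rho\bar\Phi_2(x;\rho)$ is the bivariate normal density at $(x,x)$, which is at least $1/\kappa$ in the relevant range. Hence $\|\tilde\gamma_j-\gamma_j\|_p\le\kappa n^{-1/2}$.

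Define

$$e_j:=\max_{|i-j|\le2L}|\tilde\gamma_i-\gamma_i|,\qquad e_G:=\max_{x\in2^{-L}\mathbb Z\cap[-L,L]}|\tilde G(x)-G(x)|+\Big(\int_{-\infty}^L(\tilde G-G)^2\,d\mathbb P_{X_0}\Big)^{1/2}.$$

We have shown that

$$\|e_j\|_p+\|e_G\|_p\le\kappa n^{-1/2},\qquad 0\le j\le J.\tag{10}$$

Let $\Omega$ be the event that, for all $0\le j\le J$, each of

$$e_G,\qquad e_j,\qquad \sup_\psi\frac{|\eta_j|}{\sqrt{n'}},\qquad \sup_\psi\Big|\frac1{n'}\sum_{t=L+1}^{L+n'}W^\circ_{t+j}\Big|$$

is at most $n^{-2/5}$. Markov's inequality with $p=30$ gives $\mathbb P(\Omega^c)\le n^{-2}$. All coefficients of $\hat g$ are bounded by $\kappa$, so $\Omega^c$ contributes $o(1/n)$ to the MISE. From now on we work on $\Omega$.

Let $\Gamma$ be the covariance matrix of $\mathbf X_0$, and let $\Theta_j$ be the cross-covariance matrix of $\mathbf X_0$ and $\mathbf X_j$. Denote their pilot versions by $\tilde\Gamma$ and $\tilde\Theta_j$. For $j>j_0$ we have $\bar\gamma_j=O(j_0^{-a})$, and $\kappa j_0^{-a}\to0$. By Lemma 1(i), all covariance matrices in Step 2, and all those on the segments used below, are therefore at least $\kappa^{-1}I$.

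For feasible $\psi$ write $u:=u_{\psi,G}$ and $\tilde u:=u_{\psi,\tilde G}$. By (4), both are bounded by $\kappa$, and their distance in $L^2(N(0,\Gamma))$ is at most $\kappa e_G$. So (5) and (G1) give

$$|\mathbb EW_0|+|\mathbb E[W_0X_0]-\gamma_0|\le\kappa n^{-2/5}.$$

Consequently, for every feasible $\psi$ and $0\le j\le J$,

$$D(\psi)\ge\frac1{4q^2},\qquad \hat c_j(\psi)=c_j(\psi)+\frac{\eta_j(\psi)}{\sqrt{n'}}+O(\kappa n^{-4/5}).\tag{11}$$

**The chosen surrogate.** By (11) and Lemma 1, uniformly over feasible $\psi$,

$$|\hat D(\psi)^{1/2}-D(\psi)^{1/2}|\le\kappa(J^{1/2}n^{-2/5}+J^{-a})=o(1/L).\tag{12}$$

Fix $\epsilon>0$. By Lemma 3 there are a fixed $l\ge|x_0|$ and $\psi^*\in\Psi_l$ that define, under $g_0$, a surrogate with $D\le d(g_0)+\epsilon$. Consider

$$\psi=\psi^*+\beta+\sum_{|s|\le l}\beta_sI(V_s\ge x_0).$$

The mean constraint in (5) and the constraints with $|s|\le l$ form $2l+2$ linear equations for $\beta$ and the $\beta_s$. At $(g_0,G)$ their solution is zero. Their matrix there is invertible: it is block triangular, and its diagonal blocks are $1$ and a positive multiple of the covariance matrix of $(X_s)_{|s|\le l}$.

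Uniformly on $\Omega$, the coefficients of the equations converge to those at $(g_0,G)$. So a solution exists and tends to zero. The constraints with $l<|s|\le L$ then follow by Gaussian regression under $\tilde\Gamma$, and $\psi$ is feasible.

Each $c_j(\psi)$, computed under $g_n$, converges to $c_j(\psi^*)$ computed under $g_0$. Lemma 1 with this fixed $l$ controls the tails in $j$. Thus $D(\psi)\le d(g_0)+\epsilon+o(1)$. Since $\epsilon$ is arbitrary, (12) yields

$$D(\hat\psi)\le d(g_0)+o(1)\quad\text{uniformly on }\Omega.\tag{13}$$

**The correction.** Now take $\psi=\hat\psi$. For a bounded function $v$ let

$$F_v(\Gamma,\Theta):=\mathrm{Cov}\big(v(\mathbf X),v(\mathbf X')\big),$$

where $\mathbf X,\mathbf X'$ are centered and jointly Gaussian, each with covariance $\Gamma$, and with cross-covariance $\Theta$. Then $F_v(\Gamma,0)=0$. The differential at $\Theta=0$ is $\Theta\mapsto A^\top\Theta A$, where $A=\Gamma^{-1}\mathbb E[v(\mathbf X)\mathbf X]$.

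For $j>j_0>2L$ the two windows are disjoint, so $c_j(\hat\psi)=F_u(\Gamma,\Theta_j)$. By (5), the last term in (6) is $F_{\tilde u}(\tilde\Gamma,\tilde\Theta_j)$. Also by (5), the vector $A$ for $(\tilde u,\tilde\Gamma)$ is the central coordinate vector. So the differential of $F_{\tilde u}(\tilde\Gamma,\cdot)$ at zero picks out the central entry of $\Theta$. The mean value theorem and (G1) give

$$\begin{aligned}
|F_{\tilde u}(\tilde\Gamma,\tilde\Theta_j)-F_{\tilde u}(\tilde\Gamma,\Theta_j)-(\tilde\gamma_j-\gamma_j)|&\le\kappa(\bar\gamma_j+e_j)e_j,\\
|F_{\tilde u}(\tilde\Gamma,\Theta_j)-F_{\tilde u}(\Gamma,\Theta_j)|&\le\kappa e_0\bar\gamma_j,\\
|F_{\tilde u}(\Gamma,\Theta_j)-F_u(\Gamma,\Theta_j)|&\le\kappa e_G\bar\gamma_j.
\end{aligned}$$

The last two lines use that the differences vanish at $\Theta=0$. In the last, (G1) is applied to $\tilde u\otimes\tilde u-u\otimes u$.

Together with (11), these bounds show that

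$$\hat\gamma_j=\gamma_j+\frac{\eta_j(\hat\psi)}{\sqrt{n'}}+r_j,\qquad |r_j|\le\kappa\big[(e_0+e_G+e_j)\bar\gamma_j+n^{-4/5}\big].$$

Since $\sum_j\bar\gamma_j^2\le\kappa$ and $J=O(n^{1/2})$, (10) implies

$$\mathbb E\Big[I_\Omega\sum_{j_0<j\le J}r_j^2\Big]\le\kappa/n.\tag{14}$$

**The shrinkage.** Put $\varepsilon:=1/L$. The map $y\mapsto(1-\tau/|y|^2)_+y$ is 2-Lipschitz. By (14), we may drop the $r_j$ at the cost of a factor $1+\varepsilon$ and an additive term $\kappa/n$ in the risk.

Fix a block $B$ of size $b$, and put

$$z:=\eta_B(\hat\psi)/\sqrt{n'},\qquad y:=\gamma_B+z,\qquad s:=|\gamma_B|^2,\qquad v:=bD(\hat\psi)/n'.$$

By (11) and (12), $(1+\varepsilon/2)v\le\tau_B\le(1+2\varepsilon)v$. Define

$$\zeta:=4q^2\Big[\frac1b\sup_\psi\Big|\sum_B(\eta_j^2-\mathbb E\eta_j^2)\Big|+\frac1{\sqrt{bs}}\sup_\psi\Big|\sum_B\gamma_j\eta_j\Big|\Big],$$

omitting the second term if $s=0$. By Lemma 2 and (11),

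$$\mathbb E\zeta^4\le\kappa b^{-2},\qquad \big||z|^2-v\big|\le(\zeta+\varepsilon/20)v,\qquad |\gamma_B\cdot z|\le\zeta\sqrt{sv}.$$

Let $\hat w:=(1-\tau_B/|y|^2)_+$. Suppose first that $\zeta\le\varepsilon/20$. Then $\big||y|^2-s-v\big|\le\varepsilon(s+v)/5$, so

$$\hat w\le\frac s{s+v},\qquad 1-\hat w\le(1+3\varepsilon)\frac v{s+v}.$$

It follows that

$$|\hat wy-\gamma_B|^2\le(1+\varepsilon)\big[(1-\hat w)^2s+\hat w^2v\big]\le(1+O(\varepsilon))\frac{sv}{s+v}.$$

Suppose next that $\zeta>\varepsilon/20$. Then the loss is at most $2|z|^2+2\tau_B\le\kappa(b/n)\zeta^4$, whose mean is at most $\kappa/(nb)$. Since $\sum_B1/|B|\le\kappa$, these events contribute at most $\kappa/n$ in total.

Let $w$ be a sequence as in the theorem. We have $sv/(s+v)=\min_x[(1-x)^2s+x^2v]$. On $B_i$ choose $x=w_{j_{i-1}+1}$. Monotonicity gives $(1-x)^2s\le\sum_{B_i}(1-w_j)^2\gamma_j^2$. Since $\max_i|B_{i+1}|/|B_i|\to1$, it also gives

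$$\sum_i|B_i|\,w_{j_{i-1}+1}^2\le|B_1|+(1+o(1))\sum_jw_j^2.$$

The lags $j\le j_0$ contribute at most $\kappa j_0/n$ by (10). For $j>J$ the loss is $\gamma_j^2=(1-w_j)^2\gamma_j^2$. The theorem now follows from Parseval's identity, (13), and $\kappa j_0=o((\ln n)^{2/3})$. ∎

### 5.4 Fisher information

To bound the information, we reveal a small Gaussian component of the series, after which long stretches become conditionally independent. The next lemma shows that this barely changes conditional means. Its proof uses the familiar passage from a sub-Gaussian bound to an entropy bound; see Bobkov and Götze (1999).

**Lemma 4.** *Let $X=X'+\xi\in\mathbb R^N$, where $X'$ and $\xi$ are centered Gaussian vectors, independent of each other and of the censoring variables. Suppose that $\Sigma:=\mathrm{Cov}X\le MI$ and $\Sigma':=\mathrm{Cov}X'\ge mI$, with $m>0$. If $Z$ is the censored version of $X$, then*

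$$\mathbb E\big|\mathbb E[X\mid Z,\xi]-\mathbb E[X\mid Z]\big|^2\le\frac Mm\,\mathrm{tr}(\Sigma-\Sigma').$$

*Proof.* Let $\nu$ be the law of $X$ given $Z$. It fixes the uncensored coordinates. In the other coordinates, its density is proportional to $\exp(-x^\top\Sigma^{-1}x/2)$ on a translated orthant.

By the inequality of Brascamp and Lieb (1976), a density $e^{-\phi}$ on a convex set with $\nabla^2\phi\ge M^{-1}I$ has covariance at most $MI$. This applies to $\nu$ and to all its exponential tilts. Hence

$$\ln\mathbb E_\nu e^{v\cdot(X-\mathbb E_\nu X)}\le M|v|^2/2.$$

The variational inequality for relative entropy, optimized over $v$, gives $|\mathbb E_\mu X-\mathbb E_\nu X|^2\le2M\,\mathrm{KL}(\mu\|\nu)$ for every law $\mu$.

Take $\mu$ to be the law of $X$ given $(Z,\xi)$, and average. The mean relative entropy is the conditional mutual information $\mathsf I(X;\xi\mid Z)$. Since $Z$ and $\xi$ are independent given $X$,

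$$\mathsf I(X;\xi\mid Z)\le\mathsf I(X;\xi)=\tfrac12\ln\det(\Sigma\Sigma'^{-1})\le\frac{\mathrm{tr}(\Sigma-\Sigma')}{2m}.\qquad∎$$

**Lemma 5.** *Let $g_0\in\mathcal F(a,q)$ be strictly positive, let $f_0:=2\pi g_0$, and let $\epsilon>0$. There are an integer $N_0$, a number $\delta_0>0$ and a positive even trigonometric polynomial $H$ of degree less than $N_0$ with the following two properties.*

*(i) $\langle1/H\rangle\ge d(g_0)-\epsilon$.*

*(ii) Let $f$ be a spectral density with $\sup|f-f_0|\le\delta_0$, let $n$ be a multiple of $N_0$, and let $\beta(\lambda)=2\sum_{j\ge N_0}\beta_j\cos(j\lambda)$ be a finite sum. In the model $f+t\beta$, the Fisher information of $Z_1,\dots,Z_n$ at $t=0$ is at most $\frac n2\langle\beta^2H\rangle$.*

*Proof.* Put $m:=\min f_0$, and let $k$ correspond to $f_0$.

**Toeplitz approximation.** Let $\mathbf e(\lambda):=(e^{is\lambda})_{s=1}^N$ and $T_N(\phi):=\langle\phi\,\mathbf e\mathbf e^*\rangle$. For a bounded real even $\phi$, write $A_N\simeq\phi$ if the $N\times N$ matrices $A_N$ have bounded operator norms and

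$$\big\langle|A_N\mathbf e-\phi\,\mathbf e|^2\big\rangle=o(N).$$

This relation is preserved by products and by uniformly bounded inverses. Since $\langle|A\mathbf e|^2\rangle=\|A\|_F^2$, it is also preserved by bounded perturbations of squared Frobenius norm $o(N)$. It implies $N^{-1}\mathrm{tr}A_N\to\langle\phi\rangle$. Finally, $T_N(\phi)\simeq\phi$, because for $A_N=T_N(\phi)$ the left side equals $N\langle\phi^2\rangle-\|T_N(\phi)\|_F^2=o(N)$.

We also use the following consequence of the Cauchy–Schwarz inequality. If centered vectors $S$ and $S'$ have covariances at most $MI$, then

$$\|\mathrm{Cov}S-\mathrm{Cov}S'\|_F^2\le4M\,\mathbb E|S-S'|^2.\tag{15}$$

**Imputation from a finite stretch.** Work under $f_0$, and let a superscript $N$ denote restriction to times $1,\dots,N$.

Apply Lemma 4 with $\xi=\mathbb E[X^N\mid X_t,\ t\notin[1,N]]$. The interpolation error has covariance $\Sigma'=T_N(1/f_0)^{-1}\ge mI$. Since $\Sigma'\simeq f_0$, we have $\mathrm{tr}(T_N(f_0)-\Sigma')=o(N)$.

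Conditioning $X^N$ on $Z^N$ and on all pairs $(X_t,C_t)$ with $t\notin[1,N]$ gives $\mathbb E[X^N\mid Z^N,\xi]$. The $\sigma$-field generated by all the $Z_t$ lies between this $\sigma$-field and that of $Z^N$. Therefore $\mathbb E|Y^N-\mathbb E[X^N\mid Z^N]|^2=o(N)$. Since $\mathrm{Cov}\,Y^N=T_N(k)$, (15) gives

$$\mathrm{Cov}\big(\mathbb E[X^N\mid Z^N]\big)\simeq k.\tag{16}$$

**A component with independent stretches.** There are matrices $\Sigma'_N\ge(m/2)I$ and numbers $\chi_N>0$ such that, for every multiple $n$ of $N$,

$$\mathrm{diag}(\Sigma'_N,\dots,\Sigma'_N)\le T_n(f_0)-\chi_NI,\qquad \mathrm{tr}(T_N(f_0)-\Sigma'_N)=o(N).\tag{17}$$

To construct them, take $0<\chi<m/6$ and an even trigonometric polynomial $P>0$ with $f_0-3\chi\le m/2+P\le f_0-\chi$. By the Fejér–Riesz theorem, $T_n(P)=\sum_tv_tv_t^\top$, where the $v_t$ are the shifts of one finitely supported real vector, restricted to $[1,n]$.

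Let $\Sigma_N'$ be $(m/2)I$ plus the sum of $v_tv_t^\top$ over the shifts lying wholly in $[1,N]$. The first relation in (17) then holds with $\chi$, and the trace is at most $3\chi N+\langle P\rangle\deg P$. Now let $\chi=\chi_N\to0$ slowly. Note that (17) implies $\Sigma_N'\simeq f_0$.

Split $X^N=X'+\xi$ anew, this time with $\mathrm{Cov}X'=\Sigma'_N$. Define

$$S:=\Sigma_N'^{-1}\mathbb E[X'\mid Z^N,\xi],\qquad \mathcal I(\xi):=\mathbb E[SS^\top\mid\xi],\qquad \bar{\mathcal I}_N:=\mathbb E_{f_0}\mathcal I(\xi).$$

Then $\mathbb E[S\mid\xi]=0$ and $0\le\mathcal I(\xi)\le(2/m)I$. The function $\mathcal I(\cdot)$ does not depend on the law of $\xi$.

Lemma 4 and $\mathbb E|\xi|^2=o(N)$ show that the mean squared distance between $\mathbb E[X'\mid Z^N,\xi]$ and $\mathbb E[X^N\mid Z^N]$ is $o(N)$. By (15) and (16),

$$\bar{\mathcal I}_N\simeq k/f_0^2.$$

The function $H_N:=N^{-1}|\bar{\mathcal I}_N\mathbf e|^2$ is an even trigonometric polynomial of degree less than $N$. The last display gives $H_N^{1/2}\to k/f_0^2$ in $L^2$. Since $d(g_0)=\langle f_0^4/k^2\rangle$, we can fix first $\epsilon'>0$ and then $N$ so that $H:=H_N+\epsilon'$ satisfies (i).

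**The score.** Let $\sup|f-f_0|\le\delta_0<\chi_N/2$. By (17), we may write $(X_1,\dots,X_n)=X'+\xi$, with $X'$ and $\xi$ independent, where $X'$ consists of independent stretches $X_i'$ with covariance $\Sigma_N'$. Realize the model $f+t\beta$ by adding $tT$ to the covariance of $X'$, where $T:=T_n(\beta)$.

If $N_0\ge N$, the diagonal blocks $T_{ii}$ vanish. The complete-data score at zero is then

$$\sum_{i<i'}X_i'^\top\Sigma_N'^{-1}T_{ii'}\Sigma_N'^{-1}X'_{i'}.$$

The score of the censored sample is its conditional mean given $Z_1,\dots,Z_n$. Conditioning on $\xi$ as well can only increase the second moment.

Given $\xi$, the stretches are independent. So this finer conditional mean is $\sum_{i<i'}S_i^\top T_{ii'}S_{i'}$, where $S_i$ is the vector $S$ of stretch $i$. The $S_i$ are independent and centered given $\xi$. The information is therefore at most

$$\sum_{i<i'}\mathbb E\,\mathrm{tr}\big[T_{ii'}\,\mathcal I(\xi_{i'})\,T_{ii'}^\top\,\mathcal I(\xi_i)\big].\tag{18}$$

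With $N$ fixed, take $\delta_0$ small and let $N_0$ be a large multiple of $N$. Then $T_{ii'}\ne0$ only for distant $i$ and $i'$. For these pairs, the covariance matrix of $(\xi_i,\xi_{i'})$ is as close as we wish to that of two independent $N(0,T_N(f_0)-\Sigma_N')$ vectors. The latter law is nondegenerate, so the two laws are also close in total variation.

Each trace in (18) lies between $0$ and $(2/m)^2\|T_{ii'}\|_F^2$, and $\|T\|_F^2\le n\langle\beta^2\rangle$. So we may replace every $\mathcal I(\xi_i)$ by $\bar{\mathcal I}_N$ with total error at most $\frac n2\epsilon'\langle\beta^2\rangle$.

Put $\Lambda:=\mathrm{diag}(\bar{\mathcal I}_N,\dots,\bar{\mathcal I}_N)$. Since $T^2\le T_n(\beta^2)$, the sum after the replacement is

$$\tfrac12\mathrm{tr}(T\Lambda T\Lambda)\le\tfrac12\mathrm{tr}(\Lambda T^2\Lambda)\le\tfrac12\mathrm{tr}\big(\Lambda T_n(\beta^2)\Lambda\big)=\tfrac n2\langle\beta^2H_N\rangle.$$

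This proves (ii). ∎

### 5.5 Proof of Theorem 2

For the Sobolev class define

$$K_n(d,Q):=\Big[\frac{\pi nQ(\alpha+1)(2\alpha+1)}{\alpha d}\Big]^{1/(2\alpha+1)}.$$

Then $K_n=o(n^{1/2})$ and $R_n=\dfrac{\alpha}{\alpha+1}\dfrac{dK_n}{\pi n}$.

**Part (a).** For small $\delta$, the class $\mathcal C_\delta$ lies in one set $\mathcal F(a,q)$. In the Sobolev case this follows from the Cauchy–Schwarz inequality with $a<\alpha-1/2$. It suffices to bound the risk along every sequence $g_n$ in the class that converges uniformly to $g_0$, and Theorem 1 applies to such sequences.

In the analytic case take $w_j=I(j\le\ln n/(2r))$. The squared bias is $O(1/n)$ and the variance term is at most $R_n$.

In the Sobolev case take $w_j=1$ for $j\le K_n^{1/2}$ and $w_j=(1-(j/K_n)^\alpha)_+$ otherwise. The pivot contributes

$$\sum_j(1-w_j)^2(\gamma_j^0)^2\le K_n^{-2\alpha}\sum_{j>K_n^{1/2}}j^{2\alpha}(\gamma_j^0)^2=o(K_n^{-2\alpha}).$$

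Hence the bound in Theorem 1 is at most

$$(1+o(1))\Big[QK_n^{-2\alpha}+\frac{dK_n}{\pi n}\int_0^1(1-x^\alpha)^2dx\Big]=(1+o(1))R_n.$$

**Part (b).** Fix a small $\epsilon>0$ and take $N_0$ and $H$ from Lemma 5. After adding fewer than $N_0$ observations, we may assume that $N_0$ divides $n$.

We have $T_K(H)^{-1}\simeq1/H$. So we can fix $K$ such that, with $A:=T_K(H)$ and $K':=K+N_0$,

$$d_1:=\mathrm{tr}(A^{-1})/K'\ge d-2\epsilon.$$

For $i\ge1$, let $\theta_i\in\mathbb R^K$ be a perturbation of $\gamma^0$ at the lags $iK'+1,\dots,iK'+K$. Only finitely many of these groups will be perturbed.

Since $\deg H<N_0$, the bound in Lemma 5 equals

$$n\sum_{j,j'}\beta_j\beta_{j'}\big\langle H\cos((j-j')\lambda)\big\rangle,$$

and terms from different groups vanish. So the information matrix for $\theta=(\theta_i)$ is at most $n\,\mathrm{diag}(A,\dots,A)$, provided that the perturbed density is uniformly close to $g_0$.

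Choose a smooth, compactly supported, symmetric density with variance one and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density will do. Let all coordinates of the vectors $\vartheta_i\in\mathbb R^K$ be independent with this density, and use the prior

$$\theta_i=(s_i/n)^{1/2}A^{-1/2}\vartheta_i,$$

where the numbers $s_i>0$ are chosen below. The prior information for $\theta_i$ is at most $(1+\epsilon)nA/s_i$.

The multivariate van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by the trace of the inverse of the sum of the mean Fisher information and the prior information. Its regularity conditions hold here, because the likelihood is an integral of uniformly nondegenerate Gaussian densities that depend smoothly on $\theta$. With Parseval's identity, it shows that the Bayes MISE is at least

$$\frac{d_1K'}{\pi n(1+\epsilon)}\sum_i\frac{s_i}{1+s_i}.\tag{19}$$

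*Analytic class.* Take $s_i=1/\epsilon$ for the groups whose lags do not exceed $(1-\epsilon)\ln n/(2r)$, and leave the other groups unperturbed. Every perturbed coefficient is $O(n^{-1/2})$, while $e^{-rj}\ge n^{-(1-\epsilon)/2}$ at these lags. The density changes uniformly by $O(n^{-1/2}\ln n)$. For large $n$, the prior is therefore supported in $\mathcal C_\delta$ and Lemma 5 applies. The bound (19) equals

$$(1+o(1))\,\frac{1-\epsilon}{(1+\epsilon)^2}\,\frac{d_1\ln n}{2\pi rn}.$$

Letting $\epsilon\to0$ proves the claim.

*Sobolev class.* Now put $K_n:=K_n(d_1,(1-\epsilon)Q)$. Take

$$s_i=\big(K_n/(iK')\big)^\alpha-1\qquad\text{for }\epsilon K_n\le iK'<K_n,$$

and leave the other groups unperturbed. The density changes uniformly by $O(K_nn^{-1/2})=o(1)$, so Lemma 5 applies. The bound (19) equals

$$(1+o(1))\,\frac{d_1K_n}{\pi n(1+\epsilon)}\int_\epsilon^1(1-x^\alpha)\,dx.\tag{20}$$

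The prior mean of $\pi^{-1}\sum_jj^{2\alpha}(\gamma_j-\gamma_j^0)^2$ is at most

$$(1+o(1))\frac{d_1K_n^{2\alpha+1}}{\pi n}\int_0^1(x^\alpha-x^{2\alpha})\,dx=(1+o(1))(1-\epsilon)Q.$$

This random quantity is a sum of $O(K_n)$ independent terms, each of size $O(1/K_n)$. By Chebyshev's inequality, the prior probability of leaving $\mathcal C_\delta$ is $o(1)$.

Project any estimator onto the convex hull of the support of the prior. This does not increase its loss on that support, and it makes the loss there uniformly $O(K_n/n)$. The part of the prior outside $\mathcal C_\delta$ thus contributes $o(K_n/n)$ to the Bayes risk. Hence (20) is also an asymptotic lower bound for the minimax risk over $\mathcal C_\delta$.

Finally, $d_1K_n$ is increasing in $d_1$, and $d_1\ge d-2\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
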